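\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[No forbidden patterns in dimension three]{Joint spectral radius has no forbidden patterns in dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Following Vladimirov, call a binary word a forbidden pattern if it never occurs inside a unique spectrum maximizing product of a pair of matrices of a given size. We ask whether there is one size for which no pattern is forbidden, and we show that $3\times 3$ is enough. Every binary word is a factor of a longer primitive word which, up to cyclic shifts and powers, is the only spectrum maximizing product for a nonempty open set of pairs of real $3\times 3$ matrices. For real matrices the size is optimal: we prove that $ABABABBABAABBA$ is a forbidden pattern for pairs of real $2\times 2$ matrices. The case of complex $2\times 2$ matrices is left open.
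\end{abstract}

\maketitle

\section{Joint spectral radius}

Let $A$ and $B$ be real $d\times d$ matrices. For a nonempty word $w$ in the alphabet $\{1,2\}$, let $|w|$ be its length and let $P(w)$ be the product obtained by reading $1$ as $A$ and $2$ as $B$. The {\em joint spectral radius} of the pair is
$$
\rho(A,B)=\sup_w\rho(P(w))^{1/|w|},
$$
where $\rho$ on the right is the ordinary spectral radius. By \cite{BW}, this number is the maximal growth rate of the norms of the products, which was the original definition \cite{RS}. A word that attains the supremum is called a {\em spectrum maximizing product}, or SMP.

A word is {\em primitive} if it is not a proper power. Two words are {\em isospectral} in dimension $d$ if their products have equal spectra for all pairs of $d\times d$ matrices. Cyclic shifts of a word are isospectral to it, and the pair $A=B=2I$ shows that isospectral words are equally long. A primitive SMP $w$ is a {\em unique SMP} if all primitive SMPs of the pair are isospectral to $w$. Some uniqueness requirement is needed when we ask which words can be SMPs, because for two orthogonal matrices every word is one.

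\section{Forbidden words and forbidden patterns}

If the dimension may grow with the word, then every primitive word is a unique SMP of some pair. This fact is folklore, see \cite[Note 1.6]{La}. In a fixed dimension the known examples are much more special. For $d=2$ they include the periods of balanced (Sturmian) sequences, see \cite{BM} and \cite[Section 5]{BL}, and several short unbalanced words such as $112122$ \cite{BL}. The structural results also point to simple words. Laskawiec \cite{La} showed that, generically, only Sturmian SMPs occur in a large part of the space of real $2\times 2$ pairs. Bochi and Rams \cite{BR} proved that optimal sequences of $2\times 2$ matrices have zero entropy under domination and non-overlapping conditions.

Vladimirov \cite{Vl} proved that $11212122$ is not a unique SMP of any pair of real $2\times 2$ matrices. He introduced the following notions for $d=2$.

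\begin{defi}
A primitive word is {\em forbidden} in dimension $d$ if no pair of real $d\times d$ matrices has it as a unique SMP. A word $p$ is a {\em forbidden pattern} in dimension $d$ if all primitive words that contain $p$ as a factor (a block of consecutive letters) are forbidden.
\end{defi}

The existence of forbidden patterns in dimension $2$ was left open in \cite{Vl}. We ask how the answer depends on $d$. A pair has only $2d^2$ parameters, so one might expect forbidden patterns in every dimension, with lengths that grow with $d$. The tests in \cite{Vl} found no candidates for forbidden words of length up to $16$ when $d=3$, but such tests say nothing about longer words. Our main result is that dimension $3$ already accommodates all patterns.

\begin{thm}\label{T1}
Let $p$ be a binary word. There exist $k\ge 2$ and a word $z$ ending with $p$ such that, for every sufficiently large $N$, the word
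$$
w_N=(2\,1^k)^N z
$$
is primitive and has the following property. For all pairs in a nonempty open set of pairs of real $3\times 3$ matrices (depending on $N$), the primitive SMPs are exactly the cyclic shifts of $w_N$.
\end{thm}

Here $1^k$ is a run of $k$ letters $1$. In particular, a pair of $3\times 3$ matrices with independent normal entries has, with positive probability, a unique SMP that contains any prescribed word. Our second result shows that the dimension cannot be lowered. It answers the question of \cite{Vl} for real matrices.

\begin{thm}\label{T2}
If a word with the factor $12121221211221$ is an SMP of a pair of real $2\times 2$ matrices, then this pair also has a shorter SMP. Hence $12121221211221$ is a forbidden pattern in dimension $2$.
\end{thm}

Adding zero rows and columns does not change the SMPs. Therefore, {\em for pairs of real $d\times d$ matrices, forbidden patterns exist if and only if $d\le 2$}.

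Theorem \ref{T1} is proved in Sections \ref{Sgroup}--\ref{Sineq} by perturbing an orthogonal pair. We arrange that $X=BA^k$ is almost a reflection, so that products of $A$ and $B$ can imitate inverses. This gives a product $Z$ that contains $p$ and is almost a half-turn about a line in the mirror of $X$. We place the leading right and left eigenvectors of $X$ on opposite sides of this line. After a long run of $X$, the half-turn carries the first of them close to the second, and the resulting gain pays for the losses inside $Z$. The idea is reminiscent of the spin echo \cite{Ha}. Most of the work is to show that no other product does as well.

Theorem \ref{T2} is proved in Section \ref{Stwo}, which depends only on Section \ref{Straj}.

\section{Extremal trajectories}\label{Straj}

We write $|\cdot|$ for the Euclidean norm of vectors and operators. Let $d\ge2$ and let the pair be {\em irreducible}, that is, without a common invariant subspace other than $0$ and $\R^d$. By Barabanov's theorem \cite{Ba}, the number $\rho=\rho(A,B)$ is positive and there is a norm such that
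\begin{equation}\label{bar}
\max\{\|Ax\|,\|Bx\|\}=\rho\|x\|\qquad\text{for all }x\in\R^d.
\end{equation}
Given such a {\em Barabanov norm}, an {\em extremal trajectory} is a sequence of vectors $x_t$ and letters $\sigma_t$, $t\in\Z$, with
$$
\|x_t\|=1,\qquad x_{t+1}=\rho^{-1}P(\sigma_t)x_t .
$$
Its {\em code} is $\dots\sigma_1\sigma_0\sigma_{-1}\dots$, considered up to shifts. We denote the periodic code $\dots www\dots$ by $w^\infty$. The next lemma is of a standard kind; see \cite{Ko} for extremal trajectories and \cite{Mo} for a stability criterion close to part (b).

\begin{lem}\label{Ltraj}
Let the pair $\{A,B\}$ be irreducible.

(a) Every Barabanov norm has extremal trajectories. A word $w$ is an SMP if and only if one of them has the code $w^\infty$.

(b) Let $w$ be primitive, and let all extremal trajectories of all Barabanov norms have the code $w^\infty$. Then, for all pairs close enough to $\{A,B\}$, the primitive SMPs are exactly the cyclic shifts of $w$.
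\end{lem}

\begin{proof}
(a) Equality \eqref{bar} gives arbitrarily long finite pieces of trajectories. If $w$ is an SMP, then all powers of $\rho^{-|w|}P(w)$ have operator norm $1$, so there are finite pieces with the codes $w^n$. In both cases we center the pieces and pass to a limit. The converse follows from Gelfand's formula.

(b) Irreducibility is an open condition. By (a), it suffices to show that extremal trajectories of nearby pairs have the code $w^\infty$. Suppose that pairs $\{A_n,B_n\}$ converge to $\{A,B\}$ and have extremal trajectories with other codes. Each of these codes has a factor of length $|w|+1$ that does not occur in $w^\infty$. We may assume that it is the same factor, in the same position, for all $n$.

Scale the Barabanov norms so that their maxima on the Euclidean unit sphere equal $1$. Along a subsequence they converge locally uniformly to a nonzero seminorm that satisfies \eqref{bar} with some constant in place of $\rho$. Its kernel is invariant, so it is a norm, and the constant is then $\rho$. A further subsequence of the trajectories converges to an extremal trajectory of $\{A,B\}$ whose code contains the same factor. This is a contradiction.
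\end{proof}

\section{A rotation and a reflection}\label{Sgroup}

Let $U$ be the rotation of $\R^3$ by one radian about the third coordinate axis. Let $R$ be the reflection in the plane orthogonal to $\nu=(1,1,1)/\sqrt3$, and let $\Gamma$ be the group generated by $R$ and $U$. The following transcendence argument goes back to Hausdorff \cite{Hau}.

\begin{lem}\label{Lfree}
The group $\Gamma$ is the free product of $\la R\ra=\Z/2$ and $\la U\ra=\Z$.
\end{lem}

\begin{proof}
A nontrivial element of the free product is conjugate to $R$, to a nonzero power of $U$, or to $RU^{j_q}\cdots RU^{j_1}$ with all $j_t\ne0$. We must show that a matrix of the last form is not $I$. The eigenvalues of $U$ are $1$ and $\tau^{\pm1}$, where $\tau=e^{\mathrm i}$ is transcendental. The latter two have the eigenvectors $f_\pm=(1,\mp\mathrm i,0)/\sqrt2$. In the eigenbasis of $U$, the trace of our product becomes a Laurent polynomial in $\tau$ with algebraic coefficients. The coefficient of $\tau^{|j_1|+\dots+|j_q|}$ is a product of numbers $\la Rf_a,f_b\ra$ with $a,b\in\{+,-\}$, and each of them has modulus $1/3$ or $2/3$. Thus the polynomial is not constant, and the trace is not $3$.
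\end{proof}

Every element of $\Gamma$ therefore has a unique {\em normal form}, in which $R$ alternates with nonzero powers of $U$. The sum of the exponents of $U$ is a homomorphism $\Gamma\to\Z$.

Fix the word $p$. After adding a letter $2$ on the left, we can write
$$
p=2\,1^{k+i_l}\cdots 2\,1^{k+i_1},\qquad -k\le i_t\le-1,
$$
where $k\ge2$ exceeds the length of every run of $1$ in $p$. Choose further exponents $i_{l+1},\dots,i_m\in\{-1,-2\}$ so that
\begin{equation}\label{g}
g=U^{i_m}RU^{i_{m-1}}R\cdots RU^{i_1}\qquad\text{satisfies}\qquad|\la g\nu,\nu\ra|\le\tfrac1{200}.
\end{equation}
This is possible because the closure of the semigroup generated by $U^{-1}R$ and $U^{-2}R$ is a compact group. It contains $U$ and $RUR$, hence all rotations about two different axes, hence $SO(3)$.

The matrix $R'=g^{-1}Rg$ is the reflection with the normal vector $g^{-1}\nu$. From now on we use an orthonormal basis $e_0,e_1,e_2$ in which $e_2=\nu$ and $e_0$ is orthogonal to $g^{-1}\nu$. In this basis
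\begin{equation}\label{theta}
R=\diag(1,1,-1),\qquad RR'=\begin{pmatrix}1&0\\0&\Theta\end{pmatrix},\qquad|\Theta+I|\le\tfrac1{100},
\end{equation}
where $\Theta$ is a plane rotation by twice the angle between $\nu$ and $g^{-1}\nu$.

\begin{lem}\label{Lstab}
The stabilizer $H$ of the line $\R e_0$ in $\Gamma$ is generated by $R$ and $R'$. In particular, each element of $H$ fixes $e_0$ and has exponent sum zero.
\end{lem}

\begin{proof}
Both $R$ and $R'$ fix $e_0$. Let $h\in H$. Replacing $h$ by $hR$ if necessary, we may assume that $h$ acts on $e_0^\perp$ as a rotation. Then $h$ commutes with
\begin{equation}\label{RR}
RR'=RU^{-i_1}\cdots RU^{-i_m}\,RU^{i_m}\cdots RU^{i_1}.
\end{equation}
Commuting elements of a free product either lie in one conjugate of a free factor or are powers of one element \cite[Section 4.1]{MKS}. The word \eqref{RR} is cyclically reduced, so it is not conjugate into a factor. Its cyclic sequence of exponents changes sign exactly twice, so it is not a proper power. Hence $h$ is a power of $RR'$.
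\end{proof}

\section{Loops}

For a finite, possibly empty, sequence of integers $\gamma=(j_1,\dots,j_q)$, put
$$
R_\gamma=RU^{j_q}\cdots RU^{j_1},\qquad z_0=e_0,\qquad z_t=RU^{j_t}z_{t-1}.
$$
We call $\gamma$ a {\em loop} if $z_q=e_0$. A loop is {\em admissible} if all $j_t\ge-k$. It is {\em simple} if $q\ge1$ and $z_t\ne e_0$ for $0<t<q$. Its {\em cost} is
$$
c(\gamma)=\sum_{t=1}^qQ(z_t),\qquad\text{where}\qquad Q(x)=\la x,e_1\ra^2+2\la x,e_2\ra^2 .
$$
By Lemma \ref{Lstab}, the entries of a loop have zero sum, and $Q(z_t)>0$ whenever $z_t\ne e_0$. By \eqref{RR}, the sequence
$$
\gamma_*=(i_1,\dots,i_m,-i_m,\dots,-i_1)
$$
is an admissible loop with $R_{\gamma_*}=RR'$. Its cost $c_*$ is positive, since $i_1\neq0$.

\begin{lem}\label{Lloop}
If $\gamma$ is a simple loop other than $(0)$ and $\gamma_*$, then there is an admissible loop $\gamma'$ with $R_{\gamma'}=R_\gamma$ and $c(\gamma')<c(\gamma)$.
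\end{lem}

\begin{proof}
The elements of $H$ are the alternating products of $R$ and $R'$. Such a product is in normal form as written, because $R'$ begins and ends with a nonzero power of $U$. In particular, its exponents lie in $[-k,k]$.

Since $\gamma\ne(0)$, we have $q\ge2$. Since $\gamma$ is simple and $Re_0=e_0$, both $j_1$ and $j_q$ are nonzero. If all entries were nonzero, the normal form of $R_\gamma$ would begin with $R$ and end with a power of $U$. Then $R_\gamma=(RR')^n$, and $\gamma$ would be $\gamma_*$ repeated $n$ times, with $n=1$ by simplicity. So $\gamma$ has an interior zero.

Replace three consecutive entries $(a,0,b)$ by the single entry $a+b$. This preserves $R_\gamma$ and deletes two of the points $z_1,\dots,z_{q-1}$. Repeat the operation until no interior zero is left, and call the result $\gamma'$. The cost drops at the first step and never increases. The nonzero entries of $\gamma'$ are the exponents in the normal form of $R_\gamma\in H$, so $\gamma'$ is admissible.
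\end{proof}

\section{The pair of matrices}

No nonzero power of $U$ belongs to $H$. Hence we can fix $\kappa>0$ such that
\begin{equation}\label{kappa}
Q(x)+Q(U^jx)\ge6k\kappa\qquad\text{for }|x|=1,\ -k\le j\le-1 .
\end{equation}
Our pair depends on a small parameter $\eps>0$ and on $\beta\in[1,3]$. Put $r=e^{-\eps}$, $s=\sqrt{c_*\eps/\beta}$, and
$$
T=\diag(1,\sqrt r,r),\qquad
S=\begin{pmatrix}\cosh s&\sinh s&0\\ \sinh s&\cosh s&0\\0&0&1\end{pmatrix},\qquad X=SRT^2S^{-1}.
$$
We define
$$
A=r^\kappa\,T^{-1}UT,\qquad B=XA^{-k}.
$$
Until the end of Section \ref{Schart}, $\eps$ is sufficiently small, and the constants in $O(\cdot)$ depend only on the objects chosen before $\eps$ and $\beta$. As $\eps\to0$, the pair tends to the irreducible pair $\{U,RU^{-k}\}$, so it is irreducible too.

For $j\ge-k$ let $M_j=BA^{k+j}=XA^j$. For an admissible loop $\gamma$ let $M_\gamma=M_{j_q}\cdots M_{j_1}$. Put $Z=M_{\gamma_*}$, and let $z$ be the corresponding binary word. It ends with $p$ and has length $2m(k+1)$. The word $w_N$ of Theorem \ref{T1} gives the product $X^NZ$. It is primitive, because the factors $M_j$ with $j<0$ form a single proper segment of the cyclic sequence of its factors.

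We need three estimates. Direct multiplication gives
$$
X-RT^2=(1-r)\begin{pmatrix}\sinh^2s&-\sinh s\cosh s&0\\ \sinh s\cosh s&-\sinh^2s&0\\0&0&0\end{pmatrix}.
$$
The diagonal part of this matrix is $O(\eps^2)$. The rest is skew-symmetric, has size $O(\eps^{3/2})$, and acts in a plane on which $RT^2=I+O(\eps)$. Thus $|Xx|^2=|T^2x|^2+O(\eps^2)|x|^2$. If $\delta(x)$ denotes the sine of the angle between $x$ and the line $\R e_0$, we obtain
\begin{equation}\label{estX}
\log\frac{|Xx|}{|x|}\le-\frac\eps2\,\delta(x)^2+O(\eps^2).
\end{equation}

Next, uniformly in $j$,
\begin{equation}\label{Mj}
M_j=r^{\kappa j}\bigl(RTU^jT+O(\eps^{3/2})\bigr),\qquad T=I-\frac\eps2\diag(0,1,2)+O(\eps^2).
\end{equation}
For a unit vector $x$ we have $\log|TU^jTx|=-\frac\eps2(Q(x)+Q(U^jx))+O(\eps^2)$. Using \eqref{kappa} for $j<0$ and $|T|=1$ for $j>0$, we get
\begin{equation}\label{estM}
|M_j|\le e^{-\kappa\eps|j|/2}\qquad\text{for }j\ge-k,\ j\ne0 .
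\end{equation}

Finally, for each fixed admissible loop $\gamma$ there is a constant matrix $K_\gamma$ with
\begin{equation}\label{expan}
M_\gamma=R_\gamma+\eps K_\gamma+O(\eps^{3/2}),\qquad\la K_\gamma e_0,e_0\ra=-c(\gamma).
\end{equation}
Indeed, the factors $r^{\kappa j_t}$ in \eqref{Mj} cancel, and the two matrices $T$ in $M_{j_t}$ contribute $-\frac12Q(z_{t-1})$ and $-\frac12Q(Rz_t)=-\frac12Q(z_t)$ to $\la K_\gamma e_0,e_0\ra$.

We have $\rho(X)=1$ and $\rho(A)<1$. Every product other than a power of $A$ is a cyclic shift of a product of the $M_j$. Hence $\rho=\rho(A,B)$ satisfies $1\le\rho\le1+O(\eps^2)$. It follows that \eqref{estX}, \eqref{estM} and \eqref{expan} also hold for the normalized matrices $\bar M_j=\rho^{-(k+1+j)}M_j$ and their products $\bar M_\gamma$.

\section{Reduction to two blocks}

Take any Barabanov norm of the pair, scaled so that its maximum on the Euclidean unit sphere is $1$, and any extremal trajectory. The estimates below are uniform in these choices.

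\begin{lem}\label{Lblocks}
The code of the trajectory is a concatenation of the blocks $2\,1^k$ and $z$, which correspond to $X$ and $Z$. Up to a common sign, the vectors at the boundaries of the blocks are $e_0+O(\sqrt\eps)$. Among any $\lceil1/\eps\rceil$ consecutive blocks, only $O(1)$ are equal to $z$.
\end{lem}

\begin{proof}
Since $\rho(A)<\rho$, the runs of $1$ in the code have bounded length. We keep only the vectors obtained just after an application of $B$ and renumber them, so that
$$
x_{t+1}=\bar M_{j_t}x_t,\qquad\|x_t\|=1,\qquad t\in\Z.
$$

{\em Step 1: Euclidean lengths.} Choose $v$ with $|v|=\|v\|=1$. A supporting functional of $\|\cdot\|$ at $v$ has Euclidean norm at most $1$ and takes the value $1$ at $v$, so it is $\la\cdot,v\ra$. Therefore
\begin{equation}\label{sand}
|\la x,v\ra|\le\|x\|\le|x|\qquad\text{for all }x.
\end{equation}
Starting from $v$, apply matrices that attain the maximum in \eqref{bar} until $B$ is used for the first time. This gives $j$ with $|\bar M_jv|\ge\|\bar M_jv\|=1$. By \eqref{estM} we have $j=0$, and then $\delta(v)=O(\sqrt\eps)$ by \eqref{estX}.

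Call a time $t$ {\em central} if $\delta(x_t)\le L\sqrt\eps$. By \eqref{estX} and \eqref{estM}, we can choose the constant $L$ so that $|x_{t+1}|\le e^{-\eps^2}|x_t|$ at all other times. At a central time, \eqref{sand} gives $|x_t|\le1+O(\eps)$, and hence also $|x_{t+1}|\le1+O(\eps)$. The trajectory is bounded and $|x_t|\ge1$, so there are arbitrarily early central times. Consequently
\begin{equation}\label{length}
1\le|x_t|\le1+O(\eps)\qquad\text{for all }t,
\end{equation}
and the gaps between central times are $O(1/\eps)$. Adding up the logarithmic estimates from \eqref{estX} and \eqref{estM} and using \eqref{length}, we find that
\begin{equation}\label{budget}
\sum_t\bigl(|j_t|+\delta(x_t)^2\bigr)=O(1)\quad\text{over every interval of length }O(1/\eps).
\end{equation}

{\em Step 2: splitting into loops.} Let $t'<t''$ be consecutive central times. Choose the sign of the trajectory so that $x_{t'}=e_0+O(\sqrt\eps)$. Put $z_{t'}=e_0$ and $z_{t+1}=RU^{j_t}z_t$ for $t'\le t<t''$. By \eqref{budget} and $R^2=I$, these points belong to a fixed finite subset of the orbit $\Gamma e_0$. Choose $\delta_0\in(0,1)$ such that all points of this subset except $e_0$ satisfy $\delta\ge\delta_0$. We claim that
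\begin{equation}\label{shadow}
|x_t-z_t|=O(\sqrt\eps)\qquad\text{for }t'\le t\le t''.
\end{equation}

Suppose that $|x_\ell-z_\ell|\le\delta_0/4$ for $t'\le\ell<t$. Call such a time $\ell$ {\em exceptional} if $j_\ell\ne0$ or $z_\ell\ne e_0$. In the second case $\delta(x_\ell)\ge\delta_0/2$, so by \eqref{budget} there are $O(1)$ exceptional times. In the identity
$$
x_{\ell+1}-z_{\ell+1}=\bar M_{j_\ell}(x_\ell-z_\ell)+(\bar M_{j_\ell}-RU^{j_\ell})z_\ell ,
$$
the last term is $O(\eps)$ at exceptional times, since $j_\ell=O(1)$. At the other times it equals $\bar M_0e_0-e_0=O(\eps^{3/2})$. There are $O(1/\eps)$ steps and $|\bar M_j|\le1+O(\eps^2)$. Hence $|x_t-z_t|=O(\sqrt\eps)$, with a constant independent of $t$. This is less than $\delta_0/4$, and \eqref{shadow} follows by induction.

Since $t''$ is central, \eqref{shadow} forces $z_{t''}=e_0$. Thus the same sign serves for all central times. The whole sequence $(j_t)$ splits into simple admissible loops, and $x_t=e_0+O(\sqrt\eps)$ at their ends. All steps of a simple loop other than $(0)$ are exceptional, so these loops belong to a finite list that does not depend on $\eps$ or $\beta$.

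{\em Step 3: shortcuts.} Suppose that one of these loops, $\gamma$, is neither $(0)$ nor $\gamma_*$. Let $x$ and $x'=\bar M_\gamma x$ be the vectors at its ends, and take $\gamma'$ from Lemma \ref{Lloop}. Let $\la\varphi,\cdot\ra$ be a supporting functional of the norm at $x'$. Then $|\varphi|\le1$ and $\la\varphi,x'\ra=1$, so
$$
|\varphi-x'|^2\le|x'|^2-1=O(\eps).
$$
Thus both $\varphi$ and $x$ are $e_0+O(\sqrt\eps)$. Since $R_{\gamma'}=R_\gamma$, formula \eqref{expan} yields
$$
\|\bar M_{\gamma'}x\|\ge\la\varphi,\bar M_{\gamma'}x\ra=1+\eps\bigl(c(\gamma)-c(\gamma')\bigr)+O(\eps^{3/2})>1 .
$$
The list of loops is finite, so one bound on $\eps$ works for all of them. This contradicts \eqref{bar}. The last assertion of the lemma follows from \eqref{budget}.
\end{proof}

\section{Local coordinates}\label{Schart}

For $y=(y_1,y_2)\in\R^2$ let $\xi(y)=S\,(1,-sy_1,-sy_2)^{\top}$. Then
$$
X\xi(y)=\xi(\Lambda y),\qquad\Lambda=\diag(r,-r^2).
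$$
Define a function $G$ and a map $f$ by
$$
Z\xi(y)=e^{s^2G(y)}\,\xi(f(y)).
$$
To compute them, put $u=(1,0)$ and write vectors as elements of $\R\times\R^2$. From \eqref{theta}, \eqref{expan} and $c_*\eps=\beta s^2$ we obtain successively
\begin{align*}
\xi(y)&=\bigl(1+s^2(\tfrac12-y_1)+O(s^3),\ s(u-y)+O(s^3)\bigr),\\
Z\xi(y)&=\bigl(1+s^2(\tfrac12-y_1-\beta)+O(s^3),\ s\Theta(u-y)+O(s^2)\bigr),\\
S^{-1}Z\xi(y)&=\bigl(1+s^2(\la(I-\Theta)(u-y),u\ra-\beta)+O(s^3),\\
&\hspace{4.5cm} s\Theta(u-y)-su+O(s^2)\bigr).
\end{align*}
The error terms are affine functions of $y$ whose coefficients have the indicated orders. Hence, on any fixed bounded set, $f$ and $G$ are well defined and smooth, and
\begin{equation}\label{fG}
\begin{aligned}
f(y)&=u-\Theta(u-y)+O(\sqrt\eps),\\
G(y)&=\la(I-\Theta)(u-y),u\ra-\beta+O(\sqrt\eps)
\end{aligned}
\end{equation}
in the $C^1$ norm. By \eqref{theta}, for $|y|\le3$ we get
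\begin{equation}\label{num}
|f(y)-(2u-y)|\le\tfrac1{20},\quad|\nabla G(y)+2u|\le\tfrac1{20},\quad|G(0)-(2-\beta)|\le\tfrac1{20}.
\end{equation}
Let $\Delta$ be the disk $|y-u|\le\frac{21}{20}$. It contains $0$ in its interior, and $|y|\le3$ and $|f(y)|\le3$ on $\Delta$.

\begin{lem}\label{Ldisk}
The vectors at the boundaries of the blocks in Lemma \ref{Lblocks} are positive multiples of vectors $\xi(y)$ with $y\in\Delta$.
\end{lem}

\begin{proof}
They are $e_0+O(\sqrt\eps)$, so they have this form with $y=O(1)$. Put $a(y)=\max\{|y-u|-1,0\}$. We have $|\Lambda y-u|\le r|y-u|+1-r$, whence $a(\Lambda y)\le r\,a(y)$. By \eqref{fG}, $a(f(y))\le a(y)+O(\sqrt\eps)$. Let $a^*$ be the supremum of $a$ over all block boundaries. Among the $\lceil1/\eps\rceil$ blocks that precede a given boundary, $O(1)$ correspond to $Z$ and at least $1/(2\eps)$ correspond to $X$. Therefore $a^*\le e^{-1/2}a^*+O(\sqrt\eps)$, and $a^*=O(\sqrt\eps)$.
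\end{proof}

\section{Inequalities}\label{Sineq}

We now fix $\eps$ so that all the preceding statements hold for every $\beta\in[1,3]$. It remains to choose $\beta$ so that every run of $X$ has length $N$. In this section $N$ is sufficiently large, and the constants may depend on $\eps$ but not on $N$ or $\beta$.

The map $y\mapsto\Lambda^Nf(y)$ sends $\Delta$ into itself and has Lipschitz constant at most $1/2$. Its fixed point $y^*$ depends continuously on $\beta$ and satisfies $|y^*|\le3r^N$. Let $f_1$ be the first coordinate of $f$, and put
$$
\mu=\frac{G(y^*)}{N+2m},\qquad b=-\frac{\partial G}{\partial y_1}(0)\,f_1(0).
$$
By \eqref{num}, we have $3\le b\le5$. Also $G(y^*)\ge1/2$ for $\beta=1$, and $G(y^*)<0$ for $\beta=3$. By the intermediate value theorem, we can fix $\beta$ such that
\begin{equation}\label{tune}
\mu=\eps b\,r^N .
\end{equation}
The function $V$ in the next lemma plays the role of a sub-action in ergodic optimization.

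\begin{lem}\label{Lsub}
There are $\eta>0$ and a bounded function $V$ on $\Delta$, continuous at $y^*$, with the following property. If $n\ge0$ and both $y$ and $y'=\Lambda^nf(y)$ lie in $\Delta$, then
$$
G(y')-\mu(n+2m)+V(y')-V(y)\le\begin{cases}0&\text{if }n=N,\\-\eta&\text{if }n\ne N.\end{cases}
$$
\end{lem}

\begin{proof}
Put $\psi(n,y)=G(0)-G(\Lambda^nf(y))$ and $\theta=\eps(N-n)$, so that $r^n=e^\theta r^N$. By the definition of $\mu$ and \eqref{tune},
$$
\Phi(n,y):=G(\Lambda^nf(y))-\mu(n+2m)=\psi(N,y^*)-\psi(n,y)+b\,\theta\,r^N .
$$
The second eigenvalue of $\Lambda$ is $-r^2$, so Taylor's formula gives
\begin{equation}\label{psi}
\begin{gathered}
\psi(n,y^*)=b\,r^n+O(r^{2n}+r^{n+N}),\\
|\psi(n,y)-\psi(n,y^*)|=O(r^n)\,|y-y^*| .
\end{gathered}
\end{equation}

For short runs we use a cruder bound. Let $\chi(y)=1$ if $y_1>1$, and $\chi(y)=0$ otherwise. We claim that
\begin{equation}\label{chi}
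\psi(n,y)+\chi(y)-\chi(y')\ge\tfrac12r^n .
\end{equation}
Indeed, $|y'|\le3r^n$, so \eqref{num} gives
$$
\psi(n,y)\ge2y_1'-\tfrac3{20}r^n,\qquad y_1'\ge\bigl(\tfrac{39}{20}-y_1\bigr)r^n .
$$
If $y_1'>1$, the left side of \eqref{chi} is at least $\frac{17}{20}$. If $y'_1\le1$ and $y_1\le1$, it is at least $\frac{35}{20}r^n$. If $y_1'\le1<y_1$, we use $y_1\le\frac{41}{20}$ and find that it is at least $\frac{13}{20}$. This proves \eqref{chi}.

Suppose that $\theta\ge5$. Since $\psi(N,y^*)\le6r^N$ and $(6+5\theta)e^{-\theta}\le\frac14$, we obtain
$$
\Phi(n,y)+\chi(y')-\chi(y)\le(6+5\theta)r^N-\tfrac12r^n\le-\tfrac14r^n .
$$
Suppose that $\theta<5$. Then $r^n=O(r^N)$, so $\chi(y')=0$, and \eqref{psi} gives
$$
\Phi(n,y^*)=b\,(1+\theta-e^\theta)\,r^N+O(r^{2N}).
$$
If $n\ne N$, then $|\theta|\ge\eps$, and $1+\theta-e^\theta$ is bounded above by a negative constant. If $n=N$, then $\Phi(n,y^*)=0$ exactly.

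Put $\omega(N)=0$ and $\omega(n)=\max\{r^n,r^N\}$ for $n\ne N$. The two cases, together with the second line of \eqref{psi}, give constants $c_1,c_2>0$ such that
$$
\Phi(n,y)+\chi(y')-\chi(y)\le-c_1\omega(n)+c_2r^N|y-y^*|
$$
for all $n$. We also have
$$
|y'-y^*|\le6\omega(n)+\tfrac12|y-y^*|,
$$
by contraction if $n=N$, and by the bounds on $|y'|$ and $|y^*|$ otherwise. Set $V(y)=\chi(y)+2c_2r^N|y-y^*|$. The last two inequalities yield
$$
\Phi(n,y)+V(y')-V(y)\le-(c_1-12c_2r^N)\,\omega(n).
$$
For large $N$ we can take $\eta=c_1r^N/2$.
\end{proof}

We can now finish the proof of Theorem \ref{T1}. The product $X^NZ$ has length $(k+1)(N+2m)$, and $\xi(y^*)$ is its eigenvector with the eigenvalue $e^{s^2G(y^*)}$. Hence
\begin{equation}\label{rholow}
\rho^{k+1}\ge e^{s^2\mu}>1=\rho(X).
\end{equation}
Take any extremal trajectory of any Barabanov norm. By \eqref{rholow}, its runs of $X$ have bounded length. By Lemmas \ref{Lblocks} and \ref{Ldisk}, the vectors to which $Z$ is applied can be written as $\xi(y^{(t)})/\|\xi(y^{(t)})\|$, $t\in\Z$, where
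$$
y^{(t)}\in\Delta,\qquad y^{(t+1)}=\Lambda^{n_t}f(y^{(t)}),\qquad n_t\ge0 .
$$
The matrix $\rho^{-(k+1)(n_t+2m)}X^{n_t}Z$ sends each of these vectors to the next one. Together with \eqref{rholow}, this gives
$$
\log\|\xi(y^{(t)})\|-\log\|\xi(y^{(t+1)})\|\le s^2\bigl(G(y^{(t)})-\mu(n_t+2m)\bigr).
$$
Put $F(y)=G(y)+V(y)-s^{-2}\log\|\xi(y)\|$. By Lemma \ref{Lsub}, the sequence $F(y^{(t)})$ does not increase, and it drops by at least $\eta$ whenever $n_t\ne N$. As $F$ is bounded on $\Delta$, there are only finitely many such $t$. By contraction, $y^{(t)}\to y^*$ both as $t\to+\infty$ and as $t\to-\infty$. Since $F$ is continuous at $y^*$, the monotone sequence $F(y^{(t)})$ has equal limits at both ends. Therefore $n_t=N$ for all $t$.

So every extremal trajectory has the code $w_N^\infty$, and Lemma \ref{Ltraj}(b) completes the proof of Theorem \ref{T1}. \qed

\section{Dimension two}\label{Stwo}

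We turn to Theorem \ref{T2}. As in \cite{Vl}, we use the blocks $C=AB$ and $D=BA$. The forbidden word of \cite{Vl} is a cyclic shift of $CCCD$, and our pattern is its extension $CCCDDCD$. Suppose that an SMP $w$ contains this pattern and that there is no shorter SMP. Then $\rho(A,B)\ne0$, and we normalize it to $1$. Put $J=C-D$. The first step uses the symmetrization arguments of \cite[Sections 5 and 6]{La}.

\begin{lem}\label{Lsigns}
Under these assumptions $\det J<0$, $\det A>0$ and $\det B>0$.
\end{lem}

\begin{proof}
If $\det J=0$, then $A$ and $B$ are simultaneously triangularizable over $\mathbb C$ (see \cite[Section 2]{La}), so a single letter is an SMP.

A real matrix $K$ with $\tr K=0$ and $\det K>0$ is skew-symmetric in a suitable basis. In that basis every $Y$ with $\tr(KY)=0$ is symmetric. If $\det J>0$, we take $K=J$. Then $A$ and $B$ become symmetric, and again a single letter is an SMP. Thus $\det J<0$.

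A cyclic shift of $P(w)$ is a product of at least two factors $BA^{n_i}$. If $\rho(P(w))\le\prod_i\rho(BA^{n_i})$, then each factor is a shorter SMP. This inequality holds, with equality, if $B$ has rank at most one. If $\det B<0$, we take $K=JB^{-1}$. Then $\tr K=0$, $\det K>0$ and $\tr(KBA^n)=\tr(JA^n)=0$. All the factors become symmetric, and the inequality holds again. Hence $\det B>0$, and in the same way $\det A>0$.
\end{proof}

The pair is irreducible, since a common eigenvector would lie in the kernel of $J$. Fix a Barabanov norm. Let $I_C$ and $I_D$ be the sets of points of the projective line where $\|Cx\|\ge\|Dx\|$ and $\|Dx\|\ge\|Cx\|$, respectively. Put $M=C^{-1}D$.

\begin{lem}\label{Larcs}
The sets $I_C$ and $I_D$ are the two closed arcs bounded by a pair of distinct points, and $M(I_D)\subset I_D$.
\end{lem}

\begin{proof}
We have $\det M=1$ and $\det J=(2-\tr M)\det C$, so $\tr M>2$. Thus $M$ has eigenvalues $\lambda>1$ and $\lambda^{-1}$, and $M^t$ is defined for real $t$. For $x\ne0$ put $h(t)=\|CM^tx\|$. Since $M^a+M^{-a}=(\lambda^a+\lambda^{-a})I$, we have $h(t+a)+h(t-a)>2h(t)$ for $a\ne0$. So $h$ is strictly convex, and
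$$
\|DM^tx\|-\|CM^tx\|=h(t+1)-h(t)
$$
increases strictly with $t$. The difference $\|Dx\|-\|Cx\|$ is negative on the contracting eigendirection of $M$ and positive on the expanding one. Each of the two open arcs between these directions is an orbit of the flow $M^t$, so it contains exactly one zero of the difference. Both assertions follow.
\end{proof}

The lemma says that the optimal choice between $C$ and $D$ defines a monotone circle map. Such maps were used in \cite{BM} and by Kozyakin (see \cite{Ko}) for the letters $A$ and $B$ of special nonnegative pairs.

By Lemma \ref{Ltraj}(a), there are vectors $x_0,\dots,x_7$ of norm $1$ with $x_{t+1}=L_tx_t$, where
$$
(L_0,\dots,L_6)=(D,C,D,D,C,C,C).
$$
The direction of $x_t$ lies in $I_{L_t}$. The directions of $x_0,\dots,x_6$ are distinct, since otherwise a product of length at most $12$ would have an eigenvalue $\pm1$ and would be an SMP.

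Identify the projective line with $\R/\Z$. The two arcs lift to consecutive closed intervals $I_j$, $j\in\Z$, where even $j$ correspond to $I_C$, odd $j$ correspond to $I_D$, and $I_{j+2}=I_j+1$. The matrices $C$ and $M$ have positive determinants, so their lifts $\tilde C$ and $\tilde M$ are increasing. We choose $\tilde M$ to have fixed points; then it maps each odd interval into itself. Let $\alpha_0$ be a lift of the direction of $x_0$, and let $\alpha_{t+1}$ be $\tilde C(\alpha_t)$ or $\tilde C(\tilde M(\alpha_t))$ according to $L_t$. For $t\le6$, let $j_t$ be the index with $\alpha_t\in I_{j_t}$ whose parity corresponds to $L_t$.

For distinct $\ell,t\le5$ and $n\in\Z$,
\begin{equation}\label{order}
\alpha_\ell+n<\alpha_t\quad\Longrightarrow\quad\alpha_{\ell+1}+n<\alpha_{t+1}.
\end{equation}
Indeed, if $j_\ell+2n=j_t$, the same increasing map is applied to both points. Otherwise $j_\ell+2n<j_t$, and each point stays in its own interval until $\tilde C$ is applied. Equality is impossible because the directions are distinct.

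Now suppose that $L_\ell\ne L_t$ and $\ell+q,\,t+q\le6$, where $q\ge1$. Choose $n$ with $j_\ell+2n=j_t-1$. Then $\alpha_\ell+n<\alpha_t$, and \eqref{order} gives $j_{\ell+q}+2n\le j_{t+q}$. Exchanging the roles of $\ell$ and $t$, we conclude that
\begin{equation}\label{bal}
\bigl|(j_{\ell+q}-j_\ell)-(j_{t+q}-j_t)\bigr|\le1 .
\end{equation}
Put $a_t=j_{t+1}-j_t$. The numbers $a_0,a_1$ are odd, and $a_2,a_4,a_5$ are even. Inequality \eqref{bal} with $q=1$ gives $a_0=a_1$ and $a_4=a_2=a_5$. With $q=2$, $\ell=0$, $t=4$ it gives $|2a_0-2a_4|\le1$. So the odd number $a_0$ equals the even number $a_4$. This contradiction proves Theorem \ref{T2}. \qed

\section{Limit pairs and complex matrices}

There is a reason why the examples of Theorem \ref{T1} lie close to pairs for which all words are tied. Suppose that a sequence of pairs converges to an irreducible pair, and that the $n$-th pair has an SMP containing all words of length $n$. Given a word $w$, center the corresponding extremal trajectories in longer and longer powers of $w$. The limit argument of Lemma \ref{Ltraj}(b) produces an extremal trajectory with the code $w^\infty$. So every word is an SMP of the limit pair. After normalization this pair generates a semigroup with constant spectral radius, a class studied in \cite{PV}.

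Our examples also show that there are no forbidden patterns for complex matrices of size $3$ or more. We do not know the answer for complex $2\times 2$ matrices. The proof of Theorem \ref{T2} depends on the cyclic order of the real projective line. The proof of Theorem \ref{T1} perturbs a matrix $R$ that has a double eigenvalue and is diagonalizable but not scalar, and there is no such matrix of size $2$.

\begin{thebibliography}{99}

\bibitem{Ba} N.~E. Barabanov, {\em Lyapunov indicator of discrete inclusions, I--III}, Automat. Remote Control 49 (1988).

\bibitem{BW} M.~A. Berger and Y.~Wang, {\em Bounded semigroups of matrices}, Linear Algebra Appl. 166 (1992), 21--27.

\bibitem{BL} J.~Bochi and P.~Laskawiec, {\em Spectrum maximizing products are not generically unique}, arXiv:2301.12574.

\bibitem{BR} J.~Bochi and M.~Rams, {\em The entropy of Lyapunov-optimizing measures of some matrix cocycles}, J. Mod. Dyn. 10 (2016); arXiv:1312.6718.

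\bibitem{BM} T.~Bousch and J.~Mairesse, {\em Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture}, J. Amer. Math. Soc. 15 (2002), 77--111.

\bibitem{Ha} E.~L. Hahn, {\em Spin echoes}, Phys. Rev. 80 (1950), 580--594.

\bibitem{Hau} F.~Hausdorff, {\em Bemerkung \"uber den Inhalt von Punktmengen}, Math. Ann. 75 (1914), 428--433.

\bibitem{Ko} V.~Kozyakin, {\em Non-Sturmian sequences of matrices providing the maximum growth rate of matrix products}, Automatica 145 (2022); arXiv:2112.00391.

\bibitem{La} P.~Laskawiec, {\em Partial classification of spectrum maximizing products for pairs of $2\times2$ matrices}, arXiv:2406.16680.

\bibitem{MKS} W.~Magnus, A.~Karrass and D.~Solitar, {\em Combinatorial group theory}, Interscience, 1966.

\bibitem{Mo} I.~D. Morris, {\em Criteria for the stability of the finiteness property and for the uniqueness of Barabanov norms}, Linear Algebra Appl. 433 (2010); arXiv:0909.2800.

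\bibitem{PV} V.~Yu. Protasov and A.~S. Voynov, {\em Matrix semigroups with constant spectral radius}, Linear Algebra Appl. 513 (2017), 376--408.

\bibitem{RS} G.-C. Rota and G.~Strang, {\em A note on the joint spectral radius}, Indag. Math. 22 (1960), 379--381.

\bibitem{Vl} A.~Vladimirov, {\em Joint spectral radius and forbidden products}, arXiv:2406.17524.

\end{thebibliography}

\end{document}
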